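\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\begin{document}

\title{Unending Sequential Auctions:\\ A Counting Proof of the Posted-Price Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Ban showed that an unending sequence of first-price auctions acts, in its steady state, as a posted price, provided that bidders are perfectly patient and arrive faster than items are sold. His proof classifies a continuum of Markov chains as recurrent or transient. We prove the theorem from the strong law of large numbers and two counts: nobody wins twice, and a round has only so many items.

The assumptions are Ban's: a common weakly increasing bidding function, ties broken by value, and a unique market-clearing value $p$. In the steady state, bidders above $p$ almost surely win and bidders below $p$ almost surely do not. Bidding the smaller of one's value and $p$ is an equilibrium, and every equilibrium has price $p$. The same argument covers any number of items per round and, in the limit, any finite initial pool. The original proof also asserts that bidders below $p$ \emph{must} bid their values; we show that this is false.
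\end{abstract}

\section{Introduction}

A sequential auction offers identical items, one round after another, to buyers who each want a single item. In the classical theory \cite{MW,Krishna} the supply eventually runs out. In markets such as the one for space in Bitcoin blocks it never does, and new buyers keep joining those who have lost so far.

Ban \cite{Ban} modeled these \emph{unending} auctions. His central result concerns bidders who can wait forever at no cost, and says that the auction then emulates a posted-price mechanism. We call it the posted-price theorem. It consists of Theorems 1 and 2 and Corollary 1 of \cite{Ban}, and is extended there to several winners per round in Theorem 6.

The original proof attaches to each value $x$ a Markov chain, the number of waiting bidders above $x$. It shows that the chain is transient for small $x$ and has a stationary distribution for large $x$. A patient bidder needs much less information than this. She only needs to know whether rounds in which a value of $x$ is enough to win will keep coming. That can be decided by comparing the number of arrivals with the number of items.

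Let $\lambda$ bidders arrive per round on average, let $\mu<\lambda$ items be offered per round, and let $F$ be the continuous value distribution. Assume that $\lambda[1-F(p)]=\mu$ has a unique solution $p$. For weakly increasing bidding functions, with ties broken by value, the comparison gives the following in the steady state.
\begin{itemize}
\item Almost surely, all bidders with value above $p$ win, and none below $p$ does.
\item It is an equilibrium for a bidder with value $v$ to bid $\min(v,p)$ in every round. No deviation helps, whatever the bidder observes.
\item In every equilibrium, the bidders above $p$ bid and pay exactly $p$.
\end{itemize}
The bids of those who never win are not uniquely determined, contrary to an assertion in Ban's proof (Remark \ref{rem:low}).

Ban also studies bidders who may be removed from the auction. That part is separate from the posted-price theorem, and we treat it only briefly. We rederive its bidding formula under Ban's premise that a bidder faces independent competition in successive rounds.

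\section{Literature Review}

The model and the posted-price theorem are due to Ban \cite{Ban}. In a related blockchain model, Nisan \cite{Nisan} found that patient strategic users shade their bids to the market price.

Apart from incentives, the threshold is a known feature of overloaded priority queues. See Gabrielli and Caldarelli \cite{GC}, and Master, Zhou and Bambos \cite{MZB}. The closest treatment is that of Formentin and Swart \cite[Section 1.2]{FS}. Like Ban, they obtain the threshold from the recurrence or transience of a reflected random walk.

Comparing arrivals with departures is a standard device in queueing. In related models, Guiol, Machado and Schinazi \cite{GMS} and Swart \cite{Swart} use it on the overloaded side of the threshold, after handling the stable side with Markov chains. Our contribution is to show that this device suffices on both sides, and that the equilibrium analysis needs nothing further. Our construction of the steady state is that of Loynes \cite{Loynes}, in the set-valued form used in \cite{FS,Swart}. Section \ref{sec:unc} uses the envelope argument of Myerson \cite{Myerson}.

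Section \ref{sec:model} sets out the model, and Section \ref{sec:zero} presents the posted-price theorem. Section \ref{sec:unc} treats removal, and Section \ref{sec:disc} compares the proofs. All proofs are in the Appendix; that of the posted-price theorem occupies Appendices \ref{app:count}--\ref{app:bid}.

\section{Model}
\label{sec:model}

Rounds are numbered $t=1,2,\ldots$. Before each round, an independent Poisson number of bidders, with mean $\lambda$, joins a pool. Their private values are independent, with continuous c.d.f.\ $F$ on $[0,\infty)$. By a \emph{value} we mean a point of the support of $F$.

In each round $\mu$ items are offered, where $\mu<\lambda$ is a positive integer. Ban's basic model is $\mu=1$. Everyone in the pool submits a nonnegative bid. Bidders are ranked by bid, and equal bids are ranked by value. A bidder wins if fewer than $\mu$ others outrank her. She then leaves, with utility equal to her value minus her bid. Losers stay. There is no discounting, and never winning has utility $0$.

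The \emph{threshold} $p$, written $X_{(\lambda/\mu)}$ in \cite{Ban}, is defined by
\[
\lambda[1-F(p)]=\mu .
\]
As in \cite{Ban}, the solution is taken to be unique. Hence $p>0$, and there are values arbitrarily close to $p$ on both sides. Values above $p$ are \emph{high}, and values below $p$ are \emph{low}.

The auction starts from an initial pool that is independent of the arrivals. This pool may be random, and may be countably infinite, as a steady state requires. It contains only finitely many bidders above each $x>p$. Its values are distinct and differ from $p$, as the arriving values almost surely do.

All bidders use one weakly increasing bidding function $b:[0,\infty)\to[0,\infty)$ in every round. They are therefore ranked by value, and the evolution of the pool does not depend on $b$. Let $N_t(x)\le\infty$ be the number of bidders in round $t$ whose value is at least $x$. The auction is in a \emph{steady state} if, for every $x$, the distribution of $N_t(x)$ does not depend on $t$.

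With Poisson arrivals, the rivals of an arriving bidder are distributed as the entire auction. So we test $b$ by adding a \emph{newcomer} with value $v$ in round $s$, while her rivals follow $b$. She may choose her bids in any way, using any information, including announced prices. Let $\Gamma_s(v)$ be the supremum of her gain in expected utility over following $b$. We call $b$ an \emph{equilibrium} if $\Gamma_s(v)=0$ for all $s$ and all values $v$. We call it a \emph{limit equilibrium} if $\Gamma_s(v)\to0$ as $s\to\infty$, for each value $v$.

\section{The Zero-Uncertainty Unending Auction}
\label{sec:zero}

All statements in this section concern the model of Section \ref{sec:model}. Call round $t$ \emph{open at $x$} if $N_t(x)<\mu$. With one item per round, this says that no bidder of value $x$ or more is present. Let $\varepsilon_s(x)$ be the probability that some round $t\ge s$ is open at $x$.

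\begin{lemma}[Counting]
\label{lem:count}
Almost surely, infinitely many rounds are open at each $x>p$, and only finitely many are open at each $x<p$. For $x<p$ we have $\varepsilon_s(x)\to0$ as $s\to\infty$, and in a steady state $\varepsilon_s(x)=0$ for all $s$.
\end{lemma}

In words, above the threshold there are too few bidders to take all the items, and below it there are too few items to serve all the bidders. This decides who wins.

\begin{theorem}[Winners' Threshold]
\label{thm:win}
Almost surely:
\begin{enumerate}
\item every high-value bidder wins;
\item for each $x<p$, only finitely many bidders with value below $x$ win;
\item if the auction is in a steady state, no low-value bidder ever wins.
\end{enumerate}
\end{theorem}

The steady state, which is the setting of \cite{Ban}, is needed in item 3. Any member of a finite pool wins if nobody arrives for long enough, and that has positive probability.

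The same lemma decides what the winners pay.

\begin{theorem}[Bidding without Uncertainty]
\label{thm:bid}
\begin{enumerate}
\item The function $b^*(v)=\min(v,p)$ is an equilibrium in a steady state. It is a limit equilibrium from every initial pool allowed in Section \ref{sec:model}.
\item Every limit equilibrium, and so every equilibrium, has $b(v)=p$ for all high values $v$.
\end{enumerate}
\end{theorem}

The two theorems together give the price.

\begin{corollary}[Posted Price]
In a steady state and in any equilibrium, almost surely the winners are exactly the high-value bidders, and each of them pays $p$.
\end{corollary}

\begin{remark}
\label{rem:low}
The proof of Theorem 2 in \cite{Ban} asserts that low-value bidders bid their values in \emph{every} equilibrium. This is false. Our proof of item 1 uses only that $b(v)\le v$, that $b=p$ on $[p,\infty)$, and that $b$ is continuous at $p$. So bidding $v^2/p$ below the threshold, and $p$ from there on, is also a steady-state equilibrium. It has the same winners and prices as $b^*$.
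\end{remark}

The next statement is not used in proving the theorems. It confirms that the steady state exists and describes the long run.

\begin{proposition}[Existence of a Steady State]
\label{prop:steady}
There is a steady state in which all $\mu$ items are sold in every round. Moreover, let two auctions have the same arrivals but different initial pools, and let $x>p$. Almost surely, from some round on, they hold the same bidders of value at least $x$.
\end{proposition}

\section{The Unending Auction with Uncertainty}
\label{sec:unc}

Now let $\mu=1$, and let each loser be removed with probability $\delta\in(0,1]$ after each round. Ban derives a bidding function from the following premise.

\begin{quote}
(I) A bidder's strongest rival is drawn independently in each round. The probability $G(x)$ that no rival has value above $x$ is continuous on $[0,\infty)$ and tends to $1$. The probability of having no rival is $G(0)>0$.
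\end{quote}

In his notation $G(x)=W(F(x))$. Premise (I) is a modeling assumption, since successive pools are in fact dependent. Under it, a bidder with value $v$ who follows $b$ wins before being removed with probability
\[
H(v)=\sum_{n\ge0}\big[(1-\delta)(1-G(v))\big]^nG(v)=\frac{G(v)}{\delta+(1-\delta)G(v)} .
\]
In this section, $b$ is an equilibrium if, for every $v\ge0$, repeating $b(v)$ is optimal among all ways of bidding.

\begin{theorem}[Bidding with Uncertainty]
\label{thm:unc}
Under \textup{(I)} there is exactly one weakly increasing equilibrium. Its expected utility is $Z(v)=\int_0^vH(z)\,dz$, and its bids are
\begin{equation}
\label{eq:bid}
b(v)=v-\frac{Z(v)}{H(v)}
=\Big[\frac1{G(v)}+\frac{1-\delta}{\delta}\Big]\int_0^v\frac{z\,dG(z)}{\big[1+\frac{1-\delta}{\delta}G(z)\big]^2}.
\end{equation}
\end{theorem}

The last expression is the formula of \cite[Theorem 3]{Ban}. The middle one shows who benefits from uncertainty. For $0<v\le p$ it gives $b(v)<b^*(v)$, and also $Z(v)>(v-p)^+$, so bids are lower and utility is higher than without removal. By continuity, both inequalities extend to an interval beyond $p$, whose length may depend on $\delta$.

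We do not prove the further comparative statics in Theorems 4 and 5 of \cite{Ban}. Their monotonicity in $\delta$ fails for the general class of models allowed there. That class includes removal with probability $\delta\sin^2(1/\delta)$, under which a low-value bidder's utility vanishes at every $\delta=1/(k\pi)$ and is positive in between.

\section{Discussion}
\label{sec:disc}

\subsection{What Has Been Removed}

The route in \cite{Ban} thins the Poisson stream and writes each partial pool as a reflected random walk. It then establishes transience in one regime, and positive recurrence and a stationary distribution in the other. Lemma \ref{lem:count} replaces these steps with two inequalities about a single count. It uses no Markov property, and it never meets the critical case $x=p$.

\subsection{Multiple Winners and Other Arrival Processes}

Several winners per round need no separate argument, since $\mu$ is only a constant in the count. The Poisson law plays no part in the count either. Lemma \ref{lem:count} and Theorem \ref{thm:win} hold for any stream of distinct values, however dependent, in which values of at least $x$ almost surely arrive at long-run rate $\lambda[1-F(x)]$, for each $x$.

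\appendix

\section{Proof of Lemma \ref{lem:count}}
\label{app:count}

\begin{proof}
A round that is open at $x$ is open at every larger number, so it suffices to treat one rational $x$ at a time. Let $D_t$ count the bidders of value at least $x$ who have entered by round $t$, including those in the initial pool. By the strong law of large numbers, almost surely the arrivals contribute $at+o(t)$ to $D_t$, where $a=\lambda[1-F(x)]$.

Let $x>p$. Then $a<\mu$, and the initial pool contributes finitely many. In each round that is not open at $x$, exactly $\mu$ of the counted bidders win. Nobody wins twice, so at least $t-D_t/\mu$ of the first $t$ rounds are open at $x$. This number tends to infinity.

Let $x<p$. Then $a>\mu$, so $D_t>\mu t$ for all large $t$. If round $t$ is open at $x$, all the counted bidders have won by its end, so $D_t\le\mu t$. Hence only finitely many rounds are open at $x$, and $\varepsilon_s(x)\to0$. In a steady state, the probability that round $t$ is open at $x$ is constant in $t$ and at most $\varepsilon_t(x)$. It is therefore $0$, and so is every $\varepsilon_s(x)$.
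\qed
\end{proof}

\section{Proof of Theorem \ref{thm:win}}

\begin{proof}
No bidder of value $v$ is left in the pool after a round that is open at $v$. A bidder of value below $x$ can win only in a round that is open at $x$. All three items now follow from Lemma \ref{lem:count}.
\qed
\end{proof}

\section{Proof of Theorem \ref{thm:bid}}
\label{app:bid}

\begin{proof}
Consider a newcomer with value $v$ who arrives in round $s$. While she loses she displaces no winner, so until she wins her rivals' auction runs as it would without her. Openness will refer to that auction. Since $b$ is weakly increasing:
\begin{itemize}
\item[(W)] If a round is open at $x$, she wins it with any bid above $b(x)$. If $v\ge x$, she also wins it with $b(v)$.
\item[(L)] If a round is not open at $x$, she loses it with any bid below $b(x)$. If $v<x$, she also loses it with $b(v)$.
\end{itemize}

\emph{Item 1.} Let $b=b^*$. Following $b$ earns at least $(v-p)^+$: she never bids above her value, and if $v>p$ she almost surely wins at price $p$, by (W) and Lemma \ref{lem:count}. Now fix $0\le x<p$. By (L), outside an event of probability $\varepsilon_s(x)$, she cannot win for less than $b(x)$. So no strategy earns more than $(v-b(x))^++v\,\varepsilon_s(x)$, and
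\[
\Gamma_s(v)\le p-b(x)+v\,\varepsilon_s(x).
\]
The last term tends to $0$ as $s\to\infty$, and equals $0$ in a steady state. Letting $x\uparrow p$ proves both claims. In a steady state these payoff bounds hold on almost every sample path and from every round on, so following $b^*$ also remains optimal as the history unfolds.

\emph{Item 2.} Let $b$ be a limit equilibrium, and let $c$ be the infimum of $b$ over high values. By (W) and Lemma \ref{lem:count}, repeating any bid $\beta>c$ wins almost surely and earns $v-\beta$, whatever $s$ is.

A high-value newcomer who follows $b$ earns $v-b(v)$. So $b(v)\le\beta$ for every $\beta>c$, that is, $b(v)=c$. Bidding $0$ earns at least $0$, so $c\le v$ for every high $v$. Hence $c\le p$.

If $c<p$, choose a low value $v$ and numbers $\beta,x$ with $c<\beta<v<x<p$. By (L), following $b$ earns at most $v\,\varepsilon_s(x)$, which tends to $0$. Repeating $\beta$ earns $v-\beta>0$. This contradicts $\Gamma_s(v)\to0$, so $c=p$.
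\qed
\end{proof}

\section{Proof of Proposition \ref{prop:steady}}

\begin{proof}
Identify bidders with their values. A bidder loses exactly when at least $\mu$ higher ones are present. So if one pool contains another, and both receive the same arrivals, it continues to contain it.

Extend the arrivals to all integer rounds. Let $P_t^m$ be the pool in round $t$ of an auction started in round $-m$ with an empty initial pool. These sets increase with $m$; let $P_t$ be their union. A member of $P_t$ has $\mu$ higher members exactly when this holds in $P_t^m$ for all large $m$. Thus $(P_t)$ obeys the rules of the auction. It is stationary by construction, and the losers of round $0$ are independent of later arrivals.

Let $A_x(s,t)$ count the arrivals of value at least $x$ in rounds $s,\ldots,t$. Unrolling the recursion $N_t(x)=(N_{t-1}(x)-\mu)^++A_x(t,t)$ back to round $-m$, and letting $m\to\infty$, gives for $P_t$
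\[
N_t(x)=\sup_{n\ge0}\,\big[A_x(t-n,t)-\mu n\big].
\]
For $x>p$ this is almost surely finite, by the strong law. So the losers of round $0$ form an admissible initial pool. For $x=p$ it is almost surely infinite, because a random walk with i.i.d., nonconstant, mean-zero steps is almost surely unbounded above \cite[Section XII.2]{Feller}. Hence $P_t$ has $\mu$ highest members, and all items are sold.

For the second claim, discard the initial bidders below $x$, who do not affect those above them. Both initial pools are now finite. Start a third auction from their union; its pool always contains the other two. By Lemma \ref{lem:count} it has a round that is open at $x$. At the end of that round none of the pools holds a bidder of value at least $x$, and from then on they agree on such bidders.
\qed
\end{proof}

\section{Proof of Theorem \ref{thm:unc}}

\begin{proof}
Let $b$ be an equilibrium, with utility $U(v)=H(v)[v-b(v)]\ge0$. Repeating a bid slightly above $b(y)$ succeeds with probability at least $H(y)$. Together with $U\ge0$, this gives
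\[
U(v)\ge H(y)[v-b(y)]=U(y)+(v-y)H(y)\qquad\text{for all } v,y\ge0 .
\]
Exchanging $v$ and $y$ places each difference quotient of $U$ between $H(y)$ and $H(v)$. So $U'=H$. Also $0\le U(0)=-H(0)b(0)\le0$. Hence $U=Z$ and $b=v-Z/H$. Integration by parts turns this into
\begin{equation}
\label{eq:mean}
b(v)=\frac1{H(v)}\int_0^vz\,dH(z),
\end{equation}
and substituting the definition of $H$ gives \eqref{eq:bid}.

Conversely, define $b$ by \eqref{eq:mean}. It is continuous and weakly increasing, $b(0)=0$, and it is constant on an interval only if $G$ is. So the bid $b(y)$ wins a round with probability $G(y)$. Since $H$ is weakly increasing,
\[
H(y)[v-b(y)]=Z(y)+(v-y)H(y)\le Z(v).
\]
Multiplying by $\delta+(1-\delta)G(y)$ and rearranging gives
\[
g\,(v-\beta)+(1-\delta)(1-g)\,Z(v)\le Z(v),
\]
where $\beta=b(y)$ and $g=G(y)$ is its winning probability. Any other bid $\beta$ exceeds all the $b(y)$ and has $g=1$; letting $y\to\infty$ gives the same inequality for it. By induction, any strategy earns at most $Z(v)$ in expectation in its first $n$ rounds. Later rounds add at most $(1-\delta)^nv$, which tends to $0$. Repeating $b(v)$ earns exactly $Z(v)$, so it is optimal.
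\qed
\end{proof}

\end{document}
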